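# Robust Control via Concave Minimization on a Cut: Reduced Formulations and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study output-feedback synthesis for LFT (Linear Fractional Transformation) systems with structured time-varying uncertainty, under the Bounded Real Lemma conditions with constant symmetric and skew-symmetric scalings. Apkarian and Tuan expressed these conditions as the search for a zero of a concave function under LMI (Linear Matrix Inequality) constraints. In their program every uncertainty block contributes non-convex variables. We prove that only the blocks of a *cut*, separating the control input from the measurement, need contribute. For an arbitrary interconnection, we also lower the contribution of a parameter repeated $r\ge2$ times from $r^2+r(r+1)/2$ variables to $\lceil 3r^2/4\rceil$, which is less than the dimension of its scalings.

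Without repeated parameters, the size of a minimum cut is, for every interconnection graph, the exact worst-case number of non-convex variables under continuous reformulations. Given a bound on the cut scalings alone, $O(\varepsilon^{-d/2})$ LMI problems solve the synthesis problem up to a factor $1+\varepsilon$ in the size of the cut blocks, where $d$ is the dimension of the cut scalings. Exact solvability is NP-hard already for a cut made of one scalar parameter.

**Key words.** Linear Matrix Inequalities, robust synthesis, concave minimization, minimum cut, computational complexity.

## 1 Introduction

Robust output-feedback synthesis with constant scalings leads to LMIs coupled by the relation $(S+T)^{-1}=\Sigma+\Gamma$, where $S,\Sigma$ are symmetric and $T,\Gamma$ are skew-symmetric. In [1], Apkarian and Tuan replace this relation by the requirement that a concave function vanish, and show that a simplicial algorithm either terminates or converges to a zero. The algorithm branches on the *non-convex variables*, those in which the objective is not affine. There is one for each non-repeated block, and there are $r^2+r(r+1)/2$ for a parameter repeated $r\ge2$ times. Their number is the main obstacle to a global search.

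Several related approaches exist. In [17], Yamada and Hara give a covering method for diagonal scalings. Its cost is polynomial in the inverse tolerance, with an exponent that grows with the total number of blocks. In [16], Tuan and Apkarian solve Bilinear Matrix Inequalities (BMIs) by branching on one group of variables. Applied to the scalings, this takes $r^2$ variables per repeated parameter. In [5], Holicki and Scherer develop an efficient heuristic without global guarantees. The closest structural result is due to Scherer [12], who shows that synthesis is convex when the control channel is free of uncertainty.

We connect this convex case with the general result of [1] through three contributions.

- **A smaller concave program** (Theorem 3.4). Only the blocks in a cut of the interconnection graph contribute non-convex variables. Each contributes at most $r^2$, with $r=1$ for a full block. For the cut containing all blocks, which is available for every plant, each contributes $\lceil3r^2/4\rceil$. The program is equivalent to the conditions of [1].

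- **A finite global search** (Theorem 4.2). Given a bound on the cut scalings and a tolerance on the size of the cut blocks, the number of LMI problems depends only on these data and on the dimensions of the cut scalings.

- **Lower bounds** (Section 5). The number of non-convex variables is optimal in the worst case for every graph without repeated parameters, and for the complete graph when $r\le2$. For every feasible plant, $\lceil3r^2/4\rceil$ is optimal among semialgebraic formulations that, like the one in [1], return the scalings and their inverses by a linear-fractional map. Exact solvability is NP-hard for a scalar cut.

Section 2 recalls the synthesis conditions and defines cuts. Section 3 derives the concave program, Section 4 the global search, and Section 5 the lower bounds. Two proofs are placed in the appendices.

For symmetric matrices, $M>N$ means that $M-N$ is positive definite. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|$ the spectral norm, and $\star$ a block induced by symmetry.

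## 2 Problem statement and motivations

Consider the plant

$$
\begin{aligned}
\dot x&=Ax+\textstyle\sum_{j=0}^L B_jw_j+B_uu,\\
z_i&=C_ix+\textstyle\sum_{j=0}^L D_{ij}w_j+D_{iu}u,\qquad i=0,\dots,L,\\
y&=C_yx+\textstyle\sum_{j=0}^L D_{yj}w_j .
\end{aligned}\tag{1}
$$

Channel $0$ is the performance channel, with prescribed $L_2$ gain $\gamma>0$. For $i\ge1$ we have $w_i=\Delta_i(t)z_i$ with $\|\Delta_i(t)\|\le1$. Each $\Delta_i$ is either a repeated real scalar $\delta_iI_{r_i}$ or a full square block, in which case we put $r_i=1$.

A *scaling* of block $i$ is an $r_i\times r_i$ matrix $P_i=S_i+T_i$ with $S_i=S_i^T>0$ and $T_i=-T_i^T$. On a full block it acts as a multiple of the identity. Its inverse $Q_i=\Sigma_i+\Gamma_i$ is again a scaling. Put

$$q_P(z,w)=z^TSz+2w^TTz-w^TSw,\tag{2}$$

which is linear in $P=S+T$. Inside quadratic forms we use the abbreviations

$$z_i=C_ix+\sum_jD_{ij}w_j,\qquad e_j=B_j^Tp+\sum_iD_{ij}^Tv_i ,\tag{3}$$

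and we consider the two subspaces

$$C_yx+\sum_jD_{yj}w_j=0,\tag{4}$$

$$B_u^Tp+\sum_iD_{iu}^Tv_i=0.\tag{5}$$

Call $P=(P_1,\dots,P_L)$ *feasible* if, with $Q_i=P_i^{-1}$, there are symmetric matrices $X,Y$ such that

$$2x^TX\Big(Ax+\sum_jB_jw_j\Big)+\frac{|z_0|^2}{\gamma}-\gamma|w_0|^2+\sum_{i\ge1}q_{P_i}(z_i,w_i)<0\tag{6}$$

for all nonzero $(x,w)$ satisfying (4),

$$2p^TY\Big(A^Tp+\sum_iC_i^Tv_i\Big)+\frac{|e_0|^2}{\gamma}-\gamma|v_0|^2+\sum_{j\ge1}q_{Q_j}(e_j,v_j)<0\tag{7}$$

for all nonzero $(p,v)$ satisfying (5), and

$$\begin{bmatrix}X&I\\ I&Y\end{bmatrix}>0.\tag{8}$$

Let $\mathcal F$ be the open set of feasible scalings. Up to Schur complements, (6)–(8) are the LMIs of [1].

**Theorem 2.1** ([1, Theorem 2.1]) *A linear time-invariant controller satisfying the scaled Bounded Real Lemma conditions at level $\gamma$ exists if and only if $\mathcal F\ne\emptyset$.*

Such a controller ensures stability and gain at most $\gamma$ for all admissible $\Delta(t)$. As in [1], all our results concern these scaled conditions.

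The *interconnection graph* has vertices $u,y,1,\dots,L$. For $j\in\{u,1,\dots,L\}$ and $i\in\{1,\dots,L,y\}$ with $(j,i)\ne(u,y)$, there is an edge $j\to i$ when $C_i(sI-A)^{-1}B_j+D_{ij}$ is not identically zero. Thus the nominal control channel and the performance channel are ignored.

**Definition 2.2** A *cut* is a partition of $\{1,\dots,L\}$ into possibly empty sets $\mathcal U,\mathcal C_0,\mathcal C_1,\mathcal Y$ with no edge

- from $\mathcal U\cup\{u\}$ to $\mathcal Y\cup\{y\}$,
- from $\mathcal U$ to $\mathcal C_0$, or from $\mathcal C_0$ to $\mathcal Y$.

The *cut blocks* are those in $\mathcal C=\mathcal C_0\cup\mathcal C_1$. The *weight* of the cut is

$$\nu=\sum_{i\in\mathcal C_0}\Big\lceil\frac{3r_i^2}{4}\Big\rceil+\sum_{i\in\mathcal C_1}r_i^2.\tag{9}$$

Every set $\mathcal C$ of blocks meeting all paths from $u$ to $y$ gives a cut. Take $\mathcal C_1=\mathcal C$, and let $\mathcal U$ consist of the blocks reachable from $u$ while avoiding $\mathcal C$. A maximum-flow computation finds such a set minimizing $\sum_{\mathcal C}r_i^2$. Every plant also has the *trivial cut* $\mathcal C_0=\{1,\dots,L\}$.

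For example, take a plant with one uncertain actuator gain, whose other blocks lie in disturbance models and performance filters. It has a cut of weight one, however many blocks there are.

## 3 Cuts, BMIs and concave programs

We first put (6) and (7) in a common form. For a scaling $P=S+T$, define

$$h_P(v,w)=(v+Tw)^TS^{-1}(v+Tw)+w^TSw,\qquad
H(P)=\begin{bmatrix}S^{-1}&S^{-1}T\\ \star&S-TS^{-1}T\end{bmatrix}.\tag{10}$$

Thus $H(P)$ is the matrix of $h_P$. It is known in mathematical physics as a generalized metric [4].

**Lemma 3.1 (Common form)** *If $Q=\Sigma+\Gamma=P^{-1}$, then*

$$h_P(v,w)=(w+\Gamma v)^T\Sigma^{-1}(w+\Gamma v)+v^T\Sigma v,$$

*and*

$$\max_v\,[2v^Tz-h_P(v,w)]=q_P(z,w),\qquad \max_w\,[2w^Te-h_P(v,w)]=q_Q(e,v).\tag{11}$$

**Proof:** The identities $(S\pm T)(\Sigma\pm\Gamma)=I$ give $S\Sigma+T\Gamma=I$ and $S\Gamma+T\Sigma=0$. Hence

$$-\Gamma\Sigma^{-1}=S^{-1}T,\qquad \Sigma^{-1}=S-TS^{-1}T,\qquad S^{-1}=\Sigma-\Gamma\Sigma^{-1}\Gamma .$$

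These equate the coefficients of the two expressions for $h_P$. Completing the square in each expression gives (11). ∎

Let $h_0=\gamma(|v_0|^2+|w_0|^2)$ and $h_i=h_{P_i}$ for $i\ge1$. Define

$$J=2p^T\Big(Ax+\sum_jB_jw_j\Big)+2\sum_iv_i^Tz_i-\sum_{i=0}^Lh_i(v_i,w_i).\tag{12}$$

If a quadratic form is strictly concave in some unconstrained variables, it is negative definite exactly when its maximum over those variables is. Therefore, by (11):

- (6) holds if and only if $J$ is negative definite on the subspace given by $p=Xx$ and (4);
- (7) holds if and only if $J$ is negative definite on the subspace given by $x=Yp$ and (5).

### 3.1 Confining the algebraic constraints to a cut

Fix a cut. Let $\mathcal R$ be the subspace reachable through the inputs $w_j$, $j\in\mathcal U$. Let $\mathcal N$ be the subspace unobservable from the outputs $z_i$, $i\in\mathcal Y$. Both are $A$-invariant.

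The absence of an edge $j\to i$, for $(j,i)\neq(u,y)$, means that $D_{ij}=0$ and $C_iA^kB_j=0$ for all $k\ge0$. In particular $\mathcal R\subset\mathcal N$. Choose state coordinates $x=(x^1,x^2,x^3)$ with $\mathcal R=\{x^2=0,\ x^3=0\}$ and $\mathcal N=\{x^3=0\}$. This does not change $\mathcal F$. Then $A$ is block upper triangular, and

$$
\begin{array}{ll}
C_i=[\,0\ \ *\ \ *\,],\quad i\in\mathcal C_0\cup\{y\},&\qquad C_i=[\,0\ \ 0\ \ *\,],\quad i\in\mathcal Y,\\[2pt]
B_j^T=[\,*\ \ *\ \ 0\,],\quad j\in\mathcal C_0\cup\{u\},&\qquad B_j^T=[\,*\ \ 0\ \ 0\,],\quad j\in\mathcal U.
\end{array}\tag{13}
$$

For the Lyapunov variables we borrow the parametrization used by Scherer for nested systems [13]:

$$E_k=\begin{bmatrix}U_k&-N_k\\0&I\end{bmatrix},\qquad F_k=\begin{bmatrix}I&0\\N_k^T&V_k\end{bmatrix},\qquad k=1,2,$$

with $U_k,V_k$ symmetric. The partition is $(x^1\mid x^2,x^3)$ for $k=1$ and $(x^1,x^2\mid x^3)$ for $k=2$. Put

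$$(\mathcal I_1,\mathcal K_1)=(\mathcal Y\cup\mathcal C_0,\ \mathcal U),\qquad(\mathcal I_2,\mathcal K_2)=(\mathcal Y,\ \mathcal U\cup\mathcal C_0).$$

With $x=E_k\xi$ and $p=F_k\xi$, define

$$
\begin{aligned}
J_k={}&2p^T\Big(Ax+\sum_{j\notin\mathcal K_k}B_jw_j\Big)+2\sum_{i\notin\mathcal I_k}v_i^T\Big(C_ix+\sum_{j\notin\mathcal K_k}D_{ij}w_j\Big)-h_0\\
&+\sum_{i\in\mathcal I_k}q_{P_i}(z_i,w_i)+\sum_{j\in\mathcal K_k}q_{Q_j}(e_j,v_j)-\sum_{i\in\mathcal C_1}\begin{bmatrix}v_i\\w_i\end{bmatrix}^TH_i\begin{bmatrix}v_i\\w_i\end{bmatrix}.
\end{aligned}\tag{14}
$$

Here $H_i$ is symmetric of size $2r_i$, and it acts as $H_i\otimes I$ on a full block. We have $D_{ij}=0$ for $i\in\mathcal I_k$ and $j\in\mathcal K_k$. So $J_k$ is a quadratic form in $\xi$, $(w_j)_{j\notin\mathcal K_k}$ and $(v_i)_{i\notin\mathcal I_k}$.

**Theorem 3.2** *The conditions*

$$
\begin{aligned}
&\textbf{LMI}[1]:\quad J_1\text{ is negative definite on the subspace (4)},\\
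&\textbf{LMI}[2]:\quad J_2\text{ is negative definite on the subspace (5)},\\
&\textbf{LMI}[3]:\quad \begin{bmatrix}E_1^TF_1&E_1^TF_2\\ \star&F_2^TE_2\end{bmatrix}>0,\\
&\textbf{LMI}[4]:\quad P_i+P_i^T>0\ \ (i\in\mathcal I_1),\qquad Q_j+Q_j^T>0\ \ (j\in\mathcal K_2)
\end{aligned}
$$

*are LMIs jointly in $U_k,V_k,N_k$, in $P_i$ $(i\in\mathcal I_1)$, in $Q_j$ $(j\in\mathcal K_2)$ and in $H_i$ $(i\in\mathcal C_1)$. A family of scalings $P$ is feasible if and only if they hold for some $U_k,V_k,N_k$, with $Q_j=P_j^{-1}$ and $H_i=H(P_i)$.*

*Consequently, $\mathcal F\neq\emptyset$ if and only if these LMIs have a solution with*

$$Q_i=P_i^{-1}\quad(i\in\mathcal C_0),\qquad H_i=H(P_i)\ \text{ for some scaling }P_i\quad(i\in\mathcal C_1).\tag{15}$$

**Proof:** *Affinity.* Partition $p$ like $x$. For $k=1$, only $x^1,p^2,p^3$ depend on the unknowns. Since $A$ is block upper triangular, no term of $p^TAx$ contains two such factors. By (13), the unknowns do not occur in $z_i$ for $i\in\mathcal I_1$, in $e_j$ for $j\in\mathcal K_1$, or in (4).

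For $k=2$, only $x^1,x^2,p^3$ depend on the unknowns, and again $p^TAx$ is affine in them. By (13), they do not occur in $z_i$ for $i\in\mathcal I_2$, in $e_j$ for $j\in\mathcal K_2$, or in (5). Thus LMI[1] and LMI[2] are affine conditions on fixed subspaces.

Next, $E_k^TF_k=\operatorname{diag}(U_k,V_k)$. In the three-block partition, $E_1$ has unknowns only in its first block row, and $F_2$ only in its third. Hence $E_1^TF_2$ is affine.

*Equivalence.* The formula

$$F_kE_k^{-1}=\begin{bmatrix}U_k^{-1}&U_k^{-1}N_k\\ \star&V_k+N_k^TU_k^{-1}N_k\end{bmatrix}$$

is a bijection from the triples with $U_k>0$ and $V_k>0$ onto the positive definite matrices. Condition (8) implies $X,Y>0$, and LMI[3] implies $U_k,V_k>0$. In both directions we may therefore set $X=F_1E_1^{-1}$ and $Y^{-1}=F_2E_2^{-1}$. Congruence with $\operatorname{diag}(E_1,F_2)$ turns (8) into LMI[3].

The substitution $(x,p)=(E_k\xi,F_k\xi)$ parametrizes $p=Xx$ for $k=1$, and $x=Yp$ for $k=2$. In $J$, consider the variables $v_i$ $(i\in\mathcal I_k)$ and $w_j$ $(j\in\mathcal K_k)$. No two of them are coupled, because $\mathcal I_k\cap\mathcal K_k=\emptyset$ and the corresponding $D_{ij}$ vanish. They do not enter the relevant constraint, because $D_{yj}=0$ for $j\in\mathcal K_1$ and $D_{iu}=0$ for $i\in\mathcal I_2$. By (11), maximizing $J$ over them gives $J_k$. So (6) and (7) are equivalent to LMI[1] and LMI[2].

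Finally, a block in $\mathcal Y$ appears only through $P_i$, and a block in $\mathcal U$ only through $Q_i$. These blocks need no algebraic constraint. ∎

When $\mathcal C=\emptyset$, we recover the convexity found in [12] for the present class of scalings. For the trivial cut, the LMIs reduce to those of [1].

### 3.2 Concave representations with few non-convex variables

The next lemma makes the objective concave in only one of the two groups of variables of a BMI. Multiplying constraints by bound factors, as done here, is the idea of the reformulation-linearization technique [14].

Let $a\in\mathbf R^k$, $b\in\mathbf R^m$ and $b_0=1$. Consider the system

$$\sum_{j=0}^m b_j\big(M_j+\mathcal M_j(a)\big)<0,\qquad \sum_{j=0}^m b_j(c_j+G_ja)=0,\tag{16}$$

where the $M_j$ are symmetric and the $\mathcal M_j$ are linear maps into symmetric matrices.

**Lemma 3.3 (Concave representation)** *Consider the function $f=t-|a|^2$ of the variables $a,t,(\beta_j,W_j,t_j)_{j=0}^m$, subject to*

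$$
\begin{gathered}
\beta_0>0,\qquad \sum_j\big(\beta_jM_j+\mathcal M_j(W_j)\big)<0,\qquad\sum_j(\beta_jc_j+G_jW_j)=0,\\
|\beta_j|\le1,\qquad\begin{bmatrix}(1\pm\beta_j)I_k&a\pm W_j\\ \star&t\pm t_j\end{bmatrix}\ge0\qquad(j=0,\dots,m).
\end{gathered}\tag{17}
$$

*Then $f\ge0$ and $|W_j-\beta_ja|^2\le4f$. The formula $b_j=\beta_j/\beta_0$ maps the zeros of $f$ onto the solutions of (16), and this map has a continuous right inverse.*

**Proof:** Congruence with $\begin{bmatrix}I&-a\\0&1\end{bmatrix}$ turns the last pair of LMIs into

$$\begin{bmatrix}(1\pm\beta_j)I&\pm(W_j-\beta_ja)\\ \star&f_\pm\end{bmatrix}\ge0,\qquad\text{where } f_++f_-=2f .$$

Hence $f\ge0$ and $|W_j-\beta_ja|^2\le(1+\beta_j)f_+\le4f$. At a zero we have $W_j=\beta_ja$, and division by $\beta_0$ gives (16).

Conversely, given a solution of (16), take $\beta_j=b_j/\max_{0\le l\le m}|b_l|$, $W_j=\beta_ja$, $t=|a|^2$ and $t_j=\beta_j|a|^2$. This point is a zero of $f$, satisfies (17), and depends continuously on $(a,b)$. ∎

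Only attained zeros count, since $f$ can also approach zero as $\beta\to0$. For numerical use one adds $\beta_0\ge1/R$. This amounts to the bound $|b_j|\le R$, of the kind also imposed in [1]. A small objective value then means a small residual in (16).

**Theorem 3.4 (Main result)** *For every plant (1) and every cut of weight $\nu$, there is a concave program*

$$\textbf{Pb}:\qquad\text{minimize}\quad t-|a|^2,\qquad a\in\mathbf R^{\nu},$$

*subject to LMIs and linear equations in $a$, $t$ and further variables, with the following properties.*

1. *Its size is polynomial in the plant dimensions, and its objective is nonnegative.*
2. *There are continuous maps $\varphi$ from its zero set to $\mathcal F$, and $\psi$ from $\mathcal F$ to its zero set, with $\varphi\circ\psi=\mathrm{id}$.*

*In particular, the controller of Theorem 2.1 exists if and only if* **Pb** *has a zero. For every plant one may take $\nu=\sum_{i=1}^L\lceil3r_i^2/4\rceil$.*

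**Proof:** We write Theorem 3.2 in the form (16) with $\dim a=\nu$. The vector $b$ contains all unknowns of LMI[1]–LMI[4], a copy of $a$, and the slack matrices introduced below. It remains to express (15) by equations in which every product has one factor in $a$ and one in $b$. We drop the block index.

For a block in $\mathcal C_1$, put the $r^2$ free entries of $(S,T)$ in $a$, and impose

$$S>0,\qquad SH_{11}=I,\qquad H_{12}=H_{11}T,\qquad H_{22}=S-TH_{12}.$$

By (10), this says that $H=H(S+T)$.

For a block in $\mathcal C_0$ with $r=1$, put $P$ in $a$ and impose $PQ=1$. If $r\ge2$, partition $P$ and $Q$ with leading blocks of size $\rho=\lfloor r/2\rfloor$. Put in $a$ the matrices $P_{11}$ and $Q_{22}$, and a new $(r-\rho)\times\rho$ matrix $K$. These have

$$r^2-\rho(r-\rho)=\lceil3r^2/4\rceil$$

entries. With slack matrices $Z,Z'$, impose

$$
\begin{gathered}
P_{21}=KP_{11},\qquad Q_{21}=-Q_{22}K,\qquad P_{11}Q_{12}+P_{12}Q_{22}=0,\\
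Z=P_{22}-KP_{12},\qquad Q_{22}Z=I,\qquad Z'=Q_{11}+Q_{12}K,\qquad P_{11}Z'=I.
\end{gathered}\tag{18}
$$

These equations have the required form. They give $(PQ)_{12}=0$ and

$$(PQ)_{11}=P_{11}Q_{11}-P_{12}Q_{22}K=P_{11}Z'=I.$$

The second block row of $P$ is $K[P_{11}\ \ P_{12}]+[0\ \ Z]$. Its product with $Q$ is $[K\ \ 0]+[-K\ \ I]$. Thus $PQ=I$.

Conversely, let $Q=P^{-1}$ with $P+P^T>0$. Then $P_{11}$ is invertible. With $K=P_{21}P_{11}^{-1}$, the equations (18) follow from the second block row of $QP=I$ and the first block row of $PQ=I$.

Lemma 3.3 now gives **Pb**. The map $\varphi$ reads off the scalings, using $P_j=Q_j^{-1}$ for $j\in\mathcal U$.

For fixed $P\in\mathcal F$, the admissible $(U_k,V_k,N_k)$ form a nonempty convex set, and each of its points remains admissible for nearby $P$. A partition of unity therefore selects them continuously over $\mathcal F$. The other components of $(a,b)$ are continuous functions of $P$. Composing with the right inverse of Lemma 3.3 gives $\psi$. ∎

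Table 1 compares the resulting counts. Its first two rows are the structures of the worked examples in [1].

| Uncertainty structure | Program of [1] | Dimension of the scalings | **Pb** |
|---|---|---|---|
| $\operatorname{diag}(\delta_1,\delta_2I_2)$ | 8 | 5 | 4 |
| $\operatorname{diag}(\delta_1I_2,\dots,\delta_5I_2)$ | 35 | 20 | 15 |
| $\delta I_r$, $r\ge2$ | $r^2+r(r+1)/2$ | $r^2$ | $\lceil3r^2/4\rceil$ |
| $L$ full blocks, $\kappa$ of them in the cut | $L$ | $L$ | $\kappa$ |

Table 1: Numbers of non-convex variables.

## 4 A finite global search: covering algorithm

In this section we place all cut blocks in $\mathcal C_1$, which is always allowed. Put

$$\eta=\begin{bmatrix}0&I_r\\I_r&0\end{bmatrix},\qquad O=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix},\qquad \Lambda=O\eta O=\operatorname{diag}(I,-I).$$

Call a symmetric matrix $H$ *exact* if $H>0$ and $H\eta H=\eta$.

**Lemma 4.1**

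1. *The exact matrices are the matrices $H(P)$. They satisfy $H\ge\pm\eta$.*
2. *They are also the matrices*
$$\widehat H(Z)=O\begin{bmatrix}(I+ZZ^T)^{1/2}&Z\\Z^T&(I+Z^TZ)^{1/2}\end{bmatrix}O,\qquad Z\in\mathbf R^{r\times r},$$
*and $\operatorname{Tr}\big(\widehat H(Z_0)^{-1}\widehat H(Z)\big)\le2r+|Z-Z_0|^2$.*
3. *If $H\ge\pm\eta$ and $\operatorname{Tr}(H_0^{-1}H)\le2r+\varepsilon$ for an exact $H_0$, then $H\le(1+\varepsilon)H'$ for an exact $H'$.*

**Proof:** 1. Every $H>0$ can be written as $G^T\operatorname{diag}(U,S)\,G$, with $G=\begin{bmatrix}I&T\\0&I\end{bmatrix}$ and $U,S>0$. The leading block of $H\eta H$ is $U(T+T^T)U$, so exactness forces $T$ to be skew-symmetric. For such $T$ we have $G\eta G^T=G^T\eta G=\eta$, and exactness reduces to $US=I$. Moreover $h_P(v,w)\ge2|(v+Tw)^Tw|=2|v^Tw|$.

2. Write $OHO=\begin{bmatrix}M&Z\\Z^T&N\end{bmatrix}$. Exactness gives $M^2=I+ZZ^T$ and $N^2=I+Z^TZ$, with $M,N>0$. The converse follows from a singular value decomposition of $Z$. Since $H_0^{-1}=\eta H_0\eta$ for exact $H_0$, the trace in question equals

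$$\operatorname{Tr}(M_0M)+\operatorname{Tr}(N_0N)-2\operatorname{Tr}(Z_0^TZ).$$

Now use $2\operatorname{Tr}(M_0M)\le|M_0|^2+|M|^2$, the same inequality for $N$, and $|M|^2=|N|^2=r+|Z|^2$.

3. The inequalities $H\ge\pm\eta$ imply $H\geq0$. A null vector of $H$ is null for $H\pm\eta$, hence for $\eta$, so in fact $H>0$. By simultaneous diagonalization, choose $G$ with $G^T\eta G=\Lambda$ and $G^THG=\operatorname{diag}(\lambda_j)$. Then $\lambda_j\ge1$ for all $j$.

The matrix $GG^T$ is exact, because $G\Lambda G^T=\eta$. So is its inverse $H'$, and $H\le(\max_j\lambda_j)H'$. Since $H_0^{-1}$ is exact, the matrix $K=G^{-1}H_0^{-1}G^{-T}$ satisfies $K\ge\pm\Lambda$. Hence $K_{jj}\ge1$, and

$$\sum_{j=1}^{2r}\lambda_j\le\sum_j\lambda_jK_{jj}=\operatorname{Tr}(H_0^{-1}H)\le2r+\varepsilon.$$

Therefore $\max_j\lambda_j\le1+\varepsilon$. ∎

Fix $R\ge1$ and $0<\varepsilon\le1$. The following algorithm extends the covering idea of [17] to skew-symmetric scalings, and applies it to the cut only.

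**Step 0.** (*Grid*) For each $i\in\mathcal C$, divide $[-R,R]$ into $\lceil r_iR/\sqrt\varepsilon\,\rceil$ equal intervals. Let $\mathcal G_i$ be the set of $r_i\times r_i$ matrices whose entries are midpoints of these intervals.

**Step 1.** (*Bounding*) For each $(Z_i)\in\prod_{i\in\mathcal C}\mathcal G_i$, test the feasibility of LMI[1]–LMI[4] together with

$$H_i\ge\pm\eta,\qquad \operatorname{Tr}\big(\widehat H(Z_i)^{-1}H_i\big)\le2r_i+\varepsilon\qquad(i\in\mathcal C).\tag{19}$$

**Step 2.** (*Termination*) If a test succeeds, compute the matrices $H_i'$ of Lemma 4.1(3) and stop.

**Theorem 4.2** *The algorithm solves at most*

$$\prod_{i\in\mathcal C}\big\lceil r_iR/\sqrt\varepsilon\,\big\rceil^{\,r_i^2}$$

*LMI problems. For fixed $R$ and fixed cut dimensions this is $O(\varepsilon^{-d/2})$, where $d=\sum_{\mathcal C}r_i^2$. It ends with one of two conclusions.*

(a) *If all tests fail, no $P\in\mathcal F$ has $S_i\ge R^{-1}I$ and $\Sigma_i\ge R^{-1}I$ for all $i\in\mathcal C$.*

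(b) *If a test succeeds, it yields feasible scalings for the plant in which each cut block $\Delta_i$ is replaced by $\Delta_i/(1+\varepsilon)$. The other blocks and the level $\gamma$ are unchanged.*

**Proof:** (a) Suppose that such a $P$ exists. The diagonal blocks of $H(P_i)$ are $S_i^{-1}$ and $\Sigma_i^{-1}$, so $0<H(P_i)\le2RI$. Write $H(P_i)=\widehat H(Z)$. Then $Z$ is an off-diagonal block of $O(H(P_i)-RI)O$, so $\|Z\|\le R$.

Some $Z_i\in\mathcal G_i$ is thus within $\sqrt\varepsilon/r_i$ of $Z$ in every entry, which gives $|Z-Z_i|^2\le\varepsilon$. By Theorem 3.2 and Lemma 4.1, the corresponding test succeeds.

(b) Put $\lambda=1+\varepsilon$. By Lemma 4.1, $H_i\le\lambda H(P_i')$ for some scalings $P_i'$. Increasing $H_i$ decreases (14), so the LMIs also hold with $H_i=\lambda H(P_i')$. From (10),

$$\lambda h_{P'}(v,w)=h_{P'/\lambda}(v,\lambda w).$$

Substitute $\tilde w_i=\lambda w_i$ for $i\in\mathcal C$. We obtain the LMIs of the plant whose input columns for these blocks are divided by $\lambda$, with $H_i=H(P_i'/\lambda)$. This is the plant described in (b). It has the same graph, so Theorem 3.2 applies. ∎

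No bound is placed on the Lyapunov variables or on the scalings outside the cut.

## 5 Limits of the reduction

### 5.1 Arbitrary continuous reformulations

A *representation of $\mathcal F$ with $k$ non-convex variables* consists of

- a set $\mathcal Z\subset\mathbf R^k\times\mathbf R^m$ whose sections $\{b:(a,b)\in\mathcal Z\}$ are convex;
- continuous maps $\varphi:\mathcal Z\to\mathcal F$ and $\psi:\mathcal F\to\mathcal Z$ with $\varphi\circ\psi=\mathrm{id}$.

This allows any number of slack variables, and changes of variables that depend on the plant. The zero set of **Pb** is such a representation with $k=\nu$. Lee [6] uses related topological arguments to exclude fully convex reformulations.

**Theorem 5.1** *Fix a block structure and $\kappa\ge1$ paths from $u$ to $y$, each containing a block and no two sharing a block. Let $\rho_l$ be the least $r_i$ on the $l$-th path. There is a plant whose graph has exactly the edges of these paths, and for which every representation of $\mathcal F$ has at least*

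$$\sigma=\sum_{l=1}^\kappa\frac{\rho_l(\rho_l+1)}2$$

*non-convex variables.*

**Proof:** *The plant.* For a block $i$ on path $l$, let $\hat z_i,\hat w_i,\hat v_i$ denote the first $\rho_l$ components of $z_i,w_i,v_i$. Let $\hat S_i$ be the leading $\rho_l\times\rho_l$ submatrix of $S_i$. All other uncertainty outputs are set to zero, and all other uncertainty inputs are unused. The subscripts "first" and "last" denote stacking over the first or last blocks of the paths, block-diagonally for matrices.

Let $n=\sum_l\rho_l$, $A=\operatorname{diag}(1,\dots,n)$ and $g=(1,\dots,1)^T/\sqrt n$. Since $(A,g)$ is controllable, $\Omega=\int_0^\infty e^{-At}gg^Te^{-At}dt$ is positive definite. Put

$$B=\big((n+1)\Omega\big)^{-1/2},\qquad\mathcal W(S)=\int_0^\infty e^{-At}BSBe^{-At}dt,\qquad X_0=\mu(I-gg^T)+\frac{gg^T}{n+1}.$$

Then $A\mathcal W(S)+\mathcal W(S)A=BSB$, and

$$g^T\big(X_0+\mathcal W(S)\big)g=\frac{1+\operatorname{Tr}S}{n+1}.\tag{20}$$

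Let $\mathbb S$ be the set of symmetric block-diagonal matrices $S$, with block sizes $\rho_l$, such that $|S-I|=1/2$. It is a sphere of dimension $\sigma-1$. On $\mathbb S$, the Cauchy–Schwarz inequality gives $(1+\operatorname{Tr}S)(1+\operatorname{Tr}S^{-1})>(n+1)^2$. So the matrix

$$\begin{bmatrix}X_0+\mathcal W(S)&I\\I&X_0+\mathcal W(S^{-1})\end{bmatrix}\tag{21}$$

is positive definite on the span of $(g,0)$ and $(0,g)$. By a Schur complement and compactness, we can fix $\mu$ so large that (21) is positive definite for all $S\in\mathbb S$.

Write $AX_0+X_0A=G_+^2-G_-^2$ with $G_\pm$ symmetric. Take $\gamma=1$, $u=(u_1,u_2,u_3)$, $w_0=(w',w'')$ and

$$
\begin{gathered}
\dot x=Ax+Bu_1+G_+u_2+G_-w'',\qquad z_0=(u_2,\ G_-x+u_3),\\
y=(Bx+\hat w_{\rm last},\ G_+x+w',\ w''),\qquad\hat z_{\rm first}=u_1,
\end{gathered}
$$

with $\hat z_i=\hat w_j$ whenever $j$ immediately precedes $i$ on a path. This plant has the required graph. On the subspaces (4) and (5), the forms (6) and (7) become

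$$2x^T(X-X_0)Ax+\sum_{i\ge1}q_{P_i}(z_i,w_i),\qquad \hat w_{\rm last}=-Bx,\tag{22}$$

$$2p^T(Y-X_0)Ap+\sum_{j\ge1}q_{Q_j}(e_j,v_j),\qquad \hat v_{\rm first}=-Bp.\tag{23}$$

*A hole in $\mathcal F$.* Let $P\in\mathcal F$. In (22), take $x=0$ and a single nonzero $\hat w_j$, where $j$ precedes $i$. This gives $\hat S_i<\hat S_j$, so $\hat S_{\rm last}\le\hat S_{\rm first}$. Next let $x$ be arbitrary, and set all uncertainty inputs other than $\hat w_{\rm last}$ to zero. Since $A>0$, the resulting Lyapunov inequality gives

$$X<X_0+\mathcal W(\hat S_{\rm last})\le X_0+\mathcal W(\hat S_{\rm first}).$$

By (11), $q_Q(e,v)\ge-h_P(v,0)=-v^TS^{-1}v$. Use this bound in (23), with $v_j=0$ except on the first blocks. The minimum of $v_j^TS_j^{-1}v_j$ for fixed $\hat v_j$ is $\hat v_j^T\hat S_j^{-1}\hat v_j$. We obtain

$$Y<X_0+\mathcal W(\hat S_{\rm first}^{-1}).$$

If $\hat S_{\rm first}=I$, then (20) gives $g^TXg<1$ and $g^TYg<1$, contradicting (8). Hence

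$$\varrho(P)=I+\frac{\hat S_{\rm first}-I}{2\,|\hat S_{\rm first}-I|}$$

is a continuous map from $\mathcal F$ to $\mathbb S$.

*A sphere around the hole.* For $S\in\mathbb S$, set $X=X_0+\mathcal W(S)-\epsilon I$ and $Y=X_0+\mathcal W(S^{-1})-\epsilon I$. For a small fixed $\epsilon>0$, condition (8) holds on all of $\mathbb S$.

Take $T_i=0$ for all $i$. Along path $l$, let the matrices $\hat S_i$ be the $l$-th block of $S$ multiplied successively by $1,\theta,\theta^2,\dots$, where $0<\theta<1$. Complete each $\hat S_i$ block-diagonally by the identity, and take $S_i=I$ off the paths.

Then (22) is $x^T\big(B(S-\hat S_{\rm last})B-2\epsilon A\big)x$ plus a negative definite form in the other free variables. Likewise, (23) is $-2\epsilon p^TAp$ plus a negative definite form in the other free variables. For $\theta$ close to $1$, both are negative definite for all $S\in\mathbb S$. This defines a continuous map $\iota:\mathbb S\to\mathcal F$ with $\varrho\circ\iota=\mathrm{id}$.

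*Conclusion.* Suppose that a representation has $k\le\sigma-1$. Replace each section of the compact set $\psi\iota(\mathbb S)$ by its convex hull. The resulting set $\mathcal K$ lies in $\mathcal Z$, and it is compact by Carathéodory's theorem.

We use two standard facts [15]. First, a continuous surjection between compact metric spaces with contractible fibres induces an isomorphism in Čech cohomology (the Vietoris–Begle theorem). Second, a nonempty compact subset of $\mathbf R^k$ has zero reduced Čech cohomology in degrees at least $k$.

Applied to the projection of $\mathcal K$ onto its image in $\mathbf R^k$, these facts show that $\mathcal K$ has zero reduced cohomology in degree $\sigma-1$. But the identity of $\mathbb S$ factors through $\mathcal K$, as $(\varrho\varphi)\circ(\psi\iota)$. This is a contradiction. ∎

**Corollary 5.2** *Fix a block structure and a graph. Consider the least $k$ such that $\mathcal F$ has a representation with $k$ non-convex variables for every plant whose graph is contained in the given one.*

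1. *If all $r_i=1$, then $k$ is the least number of blocks separating $u$ from $y$.*
2. *If $u\to i\to y$ for every $i$, then $\sum_ir_i(r_i+1)/2\le k\le\sum_i\lceil3r_i^2/4\rceil$. The bounds agree when all $r_i\le2$.*

**Proof:** The upper bounds come from Theorem 3.4, and the lower bounds from Theorem 5.1. In case 1, Menger's theorem supplies as many disjoint paths as there are blocks in a minimum separating set. In case 2, use the paths $u\to i\to y$. ∎

### 5.2 Formulations that retain the inverse

The program of [1] has a semialgebraic zero set, and it contains both $P$ and $P^{-1}$ among its variables. For such formulations our count is optimal for all $r_i$ and every feasible plant.

**Theorem 5.3** *Let $\mathcal F\ne\emptyset$, and let $\mathcal Z\subset\mathbf R^k\times\mathbf R^m$ be semialgebraic with convex sections. Suppose that a linear-fractional map $\phi$, with scalar denominator positive on $\mathcal Z$, maps $\mathcal Z$ onto $\{(P,P^{-1}):P\in\mathcal F\}$. Then $k\ge\sum_i\lceil3r_i^2/4\rceil$. The program* **Pb** *of the trivial cut attains this bound.*

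**Proof:** The image of each section is convex. Let $(P,Q)$ be a relative interior point of such an image, and let $(\dot P,\dot Q)$ be a direction in its affine hull. Then $(P_i+t\dot P_i)(Q_i+t\dot Q_i)=I$ for small $t$. This gives

$$\dot Q_i=-Q_i\dot P_iQ_i,\qquad(Q_i\dot P_i)^2=0.$$

For each $i$, the matrices $Q_i\dot P_i$ thus form a linear space of square-zero matrices. By Lemma A.1, the image of a section has dimension at most $\sum_i\lfloor r_i^2/4\rfloor$.

The dimension of a semialgebraic family is at most that of its base plus the largest dimension of a fibre, and projection does not increase dimension [2]. Since $\mathcal F$ is open,

$$\sum_ir_i^2=\dim\phi(\mathcal Z)\le k+\sum_i\lfloor r_i^2/4\rfloor .$$

In **Pb** for the trivial cut, all entries of $P$ and $Q$ have the form $\beta_j/\beta_0$, so the bound is attained. ∎

Nontrivial cuts escape this bound because, outside the cut, they retain only one of $P_i$ and $Q_i$.

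### 5.3 Hardness for a scalar cut

Static output-feedback stabilization was recently shown to be NP-hard [7]. The next result concerns controllers of unrestricted order. It shows that the problem becomes hard as soon as the cut is nonempty.

**Theorem 5.4** *Deciding whether $\mathcal F\ne\emptyset$ is NP-hard for rational plants with $\gamma=1$, no repeated parameters, and a cut consisting of one scalar block. Unless $\mathrm P=\mathrm{NP}$, no algorithm always returns a valid conclusion (a) or (b) of Theorem 4.2 for these plants, with $R=3$, in time polynomial in the input size and $\log(1/\varepsilon)$.*

The proof is given in Appendix B.

## 6 Concluding remarks

The non-convexity of scaled robust synthesis can be confined to any set of uncertainty blocks separating the control input from the measurement. An empty cut gives an LMI problem. A cut of fixed weight with bounded scalings requires a number of LMI problems polynomial in the inverse tolerance, although exact solvability is NP-hard at weight one.

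Some questions remain open.

- For $r\ge3$, Corollary 5.2 leaves a gap between $r(r+1)/2$ and $\lceil3r^2/4\rceil$ under arbitrary continuous changes of variables.
- For general graphs with repeated parameters, we have not shown that the minimum weight is optimal.
- The numerical behaviour of **Pb** and of the covering algorithm has not been tested.

## A Spaces of square-zero matrices

The following bound is classical; see [8] for the theory of such spaces. We include a proof adapted from Mirzakhani's argument for commuting matrices [10].

**Lemma A.1** *A linear space $\mathcal L$ of real $r\times r$ matrices with zero square has dimension at most $\lfloor r^2/4\rfloor$.*

**Proof:** The elements of $\mathcal L$ anticommute, so every product of more than $\dim\mathcal L$ of them vanishes. The subspaces spanned by $\mathcal L^j\mathbf R^r$ therefore decrease to zero. In a basis adapted to them, $\mathcal L$ is strictly upper triangular.

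We use induction on $r$, the case $r=1$ being clear. Deleting the first row and column, or the last row and column, maps $\mathcal L$ to a space of square-zero matrices. Each of the two kernels thus has dimension at least $\dim\mathcal L-\lfloor(r-1)^2/4\rfloor$.

A matrix in the first kernel is zero except for its first row $a^T$. A matrix in the second is zero except for its last column $b$. The $(1,r)$ entry of their anticommutator is $a^Tb$, so $a^Tb=0$. The two kernel dimensions therefore sum to at most $r$. Hence

$$\dim\mathcal L\le\lfloor(r-1)^2/4\rfloor+\lfloor r/2\rfloor=\lfloor r^2/4\rfloor.\qquad∎$$

## B Proof of Theorem 5.4

Hardness with one concave direction is known for general linear constraints [9, 11]. We need a version with strict inequalities and a gap, realized by a plant. The first step uses the projection of a Klee–Minty cube onto a parabola, as in [3].

*Step 1: a quadratic inequality.* Take a 3-SAT formula in $m$ variables, with three distinct variables in each clause. Put $\alpha=1/8$, $\tau=\alpha^{2m}/2$ and $g_{m+1}=0$. Let $\Pi$ be the set of $g\in\mathbf R^m$ such that

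- $\alpha g_{j+1}<g_j<1-\alpha g_{j+1}$ for $j=1,\dots,m$;
- in each clause, the literal values $g_j$ or $1-g_j$ sum to more than $3/4$.

Then $\Pi\subset(0,1)^m$. Telescoping gives

$$\sum_{j=1}^m\alpha^{2j-2}(g_j-\alpha g_{j+1})(1-\alpha g_{j+1}-g_j)=\ell(g)-g_1^2,\tag{24}$$

where $\ell(g)=g_1-(1-\alpha)\sum_{j\ge2}\alpha^{2j-3}g_j$.

Suppose the formula is satisfiable. Put $g_j$ at its upper bound for true variables, and at its lower bound for false ones. At this vertex, (24) vanishes and every clause sum is at least $7/8$. Moving slightly towards $(1/2,\dots,1/2)$ gives $g\in\Pi$ with $\ell-g_1^2<\tau$.

Conversely, suppose that $g\in\Pi$ and $\ell-g_1^2<2\tau$. For each $j$, the product of the two brackets in (24) is less than $\alpha^2$, so one bracket is less than $\alpha$. Thus $g_j<1/4$ or $g_j>3/4$. Every clause has a literal value above $1/4$, hence above $3/4$. Rounding $g$ therefore satisfies the formula.

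*Step 2: positive variables.* Put $t=(1+g_1)/4$ and $\chi=(1+2g_1+\ell-\tau)/16$. On $\Pi$ we have $1/4<t<1/2$ and $0<\chi<t$, and

$$16(\chi-t^2)=\ell-g_1^2-\tau.\tag{25}$$

Change variables to $s_1=1/t-1$ and $s_j=g_j/t$ for $2\le j\le m$. An affine function of $g$, divided by $t$, is an affine function of $s$. Introduce one more positive variable $s_{m+1}$. The conditions

$$g\in\Pi,\qquad s_{m+1}<1-\chi/t\tag{26}$$

then form a system of strict rational affine inequalities in positive variables. They imply $1<s_1<3$ and $s_j<4$ for all $j$.

Introduce positive variables $\bar s_j$ with $s_j+\bar s_j<4$. In each inequality $c_0+\sum_jc_js_j>0$, replace every term with $c_j<0$ by $|c_j|(\bar s_j-4)$. The new system implies the old one. It follows from the old one when each $\bar s_j$ is slightly below $4-s_j$. After discarding inequalities that hold for all positive values, and normalizing the rest, each says that a nonnegative rational combination of the $s_j,\bar s_j$ exceeds $1$.

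*Step 3: the plant.* Take a full block for each variable $s_j$ and $\bar s_j$, with that variable as its scaling. Add a scalar block $c$ with scaling $s_c$. The plant is a direct sum of the static pieces below. Each piece uses its own components of the signals named. Since all $T_i=0$, the form (12) and the constraints (4), (5) split over the pieces.

1. For each $j$, set an output of block $j$ and an output of block $\bar j$ equal to $w_0/2$. This imposes $s_j+\bar s_j<4$.

2. Consider an inequality $\sum_ic_is_i>1$ with $c_i\ge0$, where $i$ also runs over the barred variables. Write each $c_i=a/b$ as $ab/b^2$, and use the binary expansion of $ab$ to express $c_i$ as a sum of polynomially many rational squares. Collect their roots in a vector $\theta$. Let $\omega$ consist of matching input components of the blocks. Set
$$y=\Big(I-\frac{\theta\theta^T}{|\theta|^2}\Big)\omega,\qquad z_0=\frac{\theta^T\omega}{|\theta|^2}+u .$$
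Constraint (4) makes $\omega$ a multiple of $\theta$, so (6) imposes exactly $\sum_ic_is_i>1$. Constraint (5) gives $v_0=0$, so (7) imposes nothing.

3. Set $z_1=w_c$. This imposes $s_1<s_c$.

4. Set $z_c=u$, $z_0=w_{m+1}-u$ and $y=w_{m+1}$. Condition (6) imposes nothing. On (5) we have $v_c=v_0=v$, and
$$J=2vw_{m+1}-(1+1/s_c)v^2-s_{m+1}w_{m+1}^2.$$
So (7) imposes $s_{m+1}>s_c/(1+s_c)$.

Pad the blocks with unused components to make them square, and add a decoupled state $\dot x=-x$, for which $X=Y=2$ works. The construction takes polynomial time. The only edge leaving $u$ goes to $c$, so $\mathcal C_1=\{c\}$ with $\mathcal U=\mathcal C_0=\emptyset$ is a cut.

*Step 4: the gap.* If the formula is satisfiable, Step 1 and (25) give $g\in\Pi$ with $\chi<t^2$. Then $s_1/(1+s_1)=1-t<1-\chi/t$. Choose $s_c\in(1,3)$ slightly above $s_1$, and choose $s_{m+1}$ strictly between $s_c/(1+s_c)$ and $1-\chi/t$. This gives a feasible scaling within the bound $R=3$.

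Conversely, let $\varepsilon=\tau/16$ and $1\le\lambda\le1+\varepsilon$. Suppose that the plant with $\Delta_c$ replaced by $\Delta_c/\lambda$ has a feasible scaling. Only piece 3 changes, and it now imposes $s_1<\lambda^2s_c$. Thus (26) holds, and

$$1-\frac\chi t>\frac{s_c}{1+s_c}>\frac{s_1}{\lambda^2+s_1}\ge\frac{1-t}{\lambda^2}\ge1-t-2\varepsilon.$$

Hence $\chi-t^2<2\varepsilon t<\varepsilon$, and (25) gives $\ell-g_1^2<2\tau$. By Step 1, the formula is satisfiable.

The case $\lambda=1$ proves NP-hardness. Moreover, conclusion (a) is valid only for unsatisfiable formulas, and conclusion (b) only for satisfiable ones. Since $\log(1/\varepsilon)=O(m)$, the second assertion follows. ∎
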